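# Exact convergence rates for iterated anisotropic local constant smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Fire spread imagery consists of smooth regions separated by sharp boundaries, and an edge-preserving filter should also be accurate inside those regions. Thompson and Braun (2020) proposed a local constant estimator with a pilot estimate inside a range kernel. They derived the rate $O(n^{-1/(q+2)})$ for an idealized version and asked how efficient repeated re-smoothing is.

We answer this question in dimension $q\ge2$, at a point where the regression function is locally $s$-Hölder, $s>2$, with nonzero gradient. We assume Gaussian noise, smooth compactly supported kernels, and a uniform random design or a planar pixel grid. We consider deterministic, polynomially small bandwidths whose windows contain polynomially many observations. Each range bandwidth must be at most the spatial bandwidth and polynomially larger than the pilot error. Among these choices, the best worst-case root mean squared error after $d$ re-smooths has exact order $n^{-s_d/(2s_d+q)}$. The explicit sequence $s_d$ increases strictly from $2$ to the limit $\min(s,2q)$. Thus one re-smooth beats the isotropic estimator, no fixed number is minimax, and the exponents approach the minimax exponent exactly when $s\le2q$.

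## 1 Introduction

Change-point data have a regression function that is smooth apart from jumps. In an image of a fire, the jumps lie along the curves that separate fuel, flame and burnt ground. The isotropic local constant (Nadaraya–Watson) estimator blurs these curves, and it is also limited between them. With a nonnegative kernel and $n$ observations in $q$ dimensions, its rate saturates at $n^{-2/(q+4)}$. The minimax rate for smoothness $s$, attained by local polynomials, is $n^{-s/(2s+q)}$ (Stone, 1980).

Image filters protect edges with a range kernel, which discounts observations of dissimilar intensity. The anisotropic local constant estimator of Thompson and Braun (2020) measures intensity by a pilot estimate, and can be iterated with its own output as the next pilot. One step is a form of the preprocessed Yaroslavsky filter (Salmon et al., 2012), and the iteration is a form of the rolling guidance filter (Zhang et al., 2014). With the true function as pilot, Thompson and Braun obtain the pointwise rate $O(n^{-1/(q+2)})$, which they interpret as a doubling of the dimension. For estimated pilots they consider consistency only.

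Existing risk bounds treat the range kernel as a device for separating regions. Arias-Castro et al. (2012) and Salmon et al. (2012) use it in this way, and rely on local polynomial fits to exploit higher smoothness. Maleki et al. (2012) prove lower bounds caused by edges for related filters. Buades et al. (2006) expand one noise-free, self-guided step as a differential operator. To our knowledge, the iterated local constant filter has not been shown to beat the isotropic rate in smooth regions, and no lower bound was known for a general number of steps.

Several ideas behind our analysis appear elsewhere in kernel regression. Cheng and Hall (2003) reduce variance by averaging along estimated contours. Hristache et al. (2001) progressively flatten their windows in the single-index model. Kokot et al. (2026) learn ellipsoidal windows from gradients and report roughly a halving of the effective dimension. Repeated smoothing of residuals reduces bias in boosting (Di Marzio and Taylor, 2008), as does data sharpening (Choi et al., 2000). Mammen et al. (2012) find the first-order effect of an estimated covariate inside a kernel.

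In this paper, we show that a small range bandwidth performs contour averaging and bias correction at once, and we find the exact limit of this effect. Under assumptions T1–T4 below, Theorem 1 gives matching lower and upper bounds at non-critical smooth points for every $q\ge2$, $s>2$ and fixed number $d$ of re-smooths. All steps use the same data, and no logarithmic factors are lost. When $s\ge2d+2$, the best rate is the isotropic rate in dimension
$$q_d=\frac{1}{1-(1-1/q)^{d+1}}.$$
One re-smooth therefore roughly halves a large dimension, and further re-smooths drive it to one.

## 2 Iterated anisotropic smoothing for kernel regression

Consider the model $Y_i=g(X_i)+\epsilon_i$, $i=1,\dots,n$, with $X_i\in[-\frac12,\frac12]^q$. The estimators are
$$\widehat g_0(x)=\frac{\sum_iY_iK\left(\frac{X_i-x}{h_0}\right)}{\sum_iK\left(\frac{X_i-x}{h_0}\right)},\qquad
\widehat g_j(x)=\frac{\sum_iY_iK\left(\frac{X_i-x}{h_j}\right)k\left(\frac{\widehat g_{j-1}(X_i)-\widehat g_{j-1}(x)}{\tau_j}\right)}{\sum_iK\left(\frac{X_i-x}{h_j}\right)k\left(\frac{\widehat g_{j-1}(X_i)-\widehat g_{j-1}(x)}{\tau_j}\right)}$$
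for $1\le j\le d$, with $0/0=0$. Here $h_j$ is a spatial bandwidth and $\tau_j$ is a range bandwidth. Put
$$\tau_0=h_0,\qquad \lambda_j=\tau_j/h_j,\qquad V_j=h_j^{q-1}\tau_j,\qquad \nu_j=\Big(n\min_{i\le j}V_i\Big)^{-1/2}.$$

We estimate $g$ at an interior point, taken to be the origin. Fix $L\ge2$ and a ball $U$ about the origin inside the cube. Let $\mathcal G^s$ consist of the measurable functions with
$$|g|\le L,\qquad \|g\|_{C^s(U)}\le L,\qquad |\nabla g(0)|\ge1/L.$$
The Hölder norm is the maximum of the sup norms of the derivatives of order less than $s$ and the Hölder seminorms of the highest of these. Arbitrary change-points are allowed outside $U$. The risk of step $j$ is
$$R_j=\sup_{g\in\mathcal G^s}\big[E\{\widehat g_j(0)-g(0)\}^2\big]^{1/2}.$$

We write $a\ll b$ if $a\le n^{-\gamma}b$ for some $\gamma>0$ and all large $n$. The positive constants $c,C,\gamma$ may change from line to line, and do not depend on $n$ or $g$. All bounds are for large $n$.

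## 3 Rate of convergence of the iterated estimator

We use the following assumptions.

- **T1** $K(z)=\kappa(|z|^2)$ and $k(v)=\kappa_1(v^2)$. The profiles $\kappa,\kappa_1$ are infinitely differentiable, have negative derivative on $[0,1)$, and vanish on $[1,\infty)$. An example is $\exp\{-1/(1-t)\}$ for $t<1$.
- **T2** The errors are independent $N(0,\sigma^2)$, $\sigma>0$, and independent of the design. The $X_i$ are independent and uniform, or else $q=2$ and they form the equally spaced square grid.
- **T3** The bandwidths are deterministic, with $\tau_j\le h_j\ll1$ and $nV_j\gg1$ for $0\le j\le d$.
- **T4** Each pilot is accurate on the scale of the range kernel: $R_{j-1}\ll\tau_j$ for $1\le j\le d$.

Assumptions T3 and T4 are our quantitative reading of two requirements of Thompson and Braun: the range bandwidth shrinks faster than the spatial one, and the pilot converges faster than the bandwidths shrink.

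Let $\pi_m=\min\{1,(s/2-m)_+\}$ for $m\ge0$. These weights are nonincreasing and sum to $s/2$, with $\pi_0=1$ and $\pi_1>0$. Set $A_j=0$ for $j<0$, and for $j\ge0$ define
$$(q-1)A_j=1+\sum_{m\ge1}\pi_mA_{j-m},\qquad s_j=2q-\frac2{A_j}.\tag{1}$$

**Theorem 1** *Fix $q\ge2$, $s>2$ and $d\ge0$, and assume T1 and T2.*

*(a) Every choice of bandwidths satisfying T3 and T4 has $R_d\ge c\,n^{-s_d/(2s_d+q)}$.*

*(b) The bandwidths*
$$h_j=H^{A_{d-j}/A_d},\qquad \tau_j=H^q/h_j^{q-1},\qquad H=n^{-1/(2s_d+q)},\tag{2}$$
*satisfy T3 and T4, and give $R_d\le C\,n^{-s_d/(2s_d+q)}$.*

*(c) We have $2=s_0<s_1<\cdots$ and $s_j\to\min(s,2q)$. If $s\ge2d+2$, then $s_d=2q/q_d$, so the rate is $n^{-2/(q_d+4)}$.*

We treat the bias and the variance in turn, and then optimize the bandwidths.

### 3.1 Bias

Since $K$ is radial, we may rotate coordinates so that $\partial_qg\ge c$ near the origin. "Near the origin" means on a ball of fixed radius, which we may shrink finitely many times. Write $x=(x',x_q)$. Within step $j$ we drop the subscript from $h,\tau,\lambda,V$.

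For a pilot function $u$, define
$$w_u(x,y)=K\Big(\frac{y-x}h\Big)k\Big(\frac{u(y)-u(x)}\tau\Big),\qquad
T_uf(x)=\frac{\int w_u(x,y)\{f(y)-f(x)\}\,dy}{\int w_u(x,y)\,dy}.$$
The noise-free iterates are $u_j=g+e_j$, where
$$e_j=T_{u_{j-1}}g=T_{u_{j-1}}u_{j-1}-T_{u_{j-1}}e_{j-1}.\tag{3}$$
For $e_0$, use the first expression with the factor $k$ omitted.

Let $\Sigma_j(x)=\{y:|y-x|\le h,\ |g(y)-g(x)|\le2\tau\}$, omitting the second condition when $j=0$. Integrating first in $y_q$ shows that this slab has volume at most $CV$. It also shows that $\{y:|y-x|\le h/2,\ |g(y)-g(x)|\le\tau/4\}$ has volume at least $cV$.

Hence, if $|u-g|\le\tau/8$, then $w_u(x,\cdot)$ is supported in $\Sigma_j(x)$ and has integral of order $V$. If also $|\tilde u-g|\le\tau/8$, then
$$|T_ug(x)-T_{\tilde u}g(x)|\le C\sup_{|y-x|\le h}|u(y)-\tilde u(y)|.\tag{4}$$
Indeed, the weights differ by at most $C\sup|u-\tilde u|/\tau$, and $g$ varies by at most $4\tau$ on the slab.

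The bias will be measured by
$$B_j(\ell)=\max_{0\le i\le j}\lambda_i\prod_{r=i}^j\min(1,h_r/\ell),\qquad
\beta_j=\sup_{0<\ell\le1}\ell^sB_j(\ell)^2.$$
Note that $B_j(\ell)=\min(1,h_j/\ell)\max\{\lambda_j,B_{j-1}(\ell)\}\le1$. The first lemma supplies the functions used for the lower bound.

**Lemma 1** *Assume T1 and T3. For a sufficiently small constant $\theta>0$ and every $0<\ell\le1$, the function $g(x)=x_q+\theta\ell^s\cos(x_1/\ell)$ belongs to $\mathcal G^s$, and for $j\le d$,*
$$c\,\ell^sB_j(\ell)^2\le|e_j(0)|\le\sup|e_j|\le C\ell^sB_j(\ell)^2.$$

*Proof.* Membership is immediate. Put $\alpha=\theta\ell^s$, $f(x_1)=\alpha\cos(x_1/\ell)$ and $\mu=\min(1,h/\ell)$. Write $\phi=O_\ell(b)$ if $|\phi^{(r)}|\le C_rb\ell^{-r}$ for all $r\ge0$, with constants independent of $\theta$ and $\ell$. We prove by induction that $e_j$ depends only on $x_1$ and that
$$e_j=-m_jf+O_\ell\{\theta\alpha B_j(\ell)^2\},\qquad m_j\asymp B_j(\ell)^2.\tag{5}$$
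For $j=0$ there is no remainder, and $m_0=\int\{1-\cos(h_0z_1/\ell)\}K(z)\,dz/\int K$.

For $j\ge1$, write $u_{j-1}=x_q+F(x_1)$, where $F=f+e_{j-1}=O_\ell(\alpha)$. Let $\Delta_\xi\phi=\phi(x_1+h\xi_1)-\phi(x_1)$ and $\delta_\xi=\Delta_\xi F/h$. Substituting $y'=x'+h\xi$ and $u_{j-1}(y)-u_{j-1}(x)=\tau v$ turns the weight into $K(\xi,\lambda v-\delta_\xi)k(v)$, with constant Jacobian. Define
$$\int vk(v)K(\xi,\lambda v-\delta)\,dv=\lambda\delta\,\Phi(\xi,\delta),\qquad
\int k(v)K(\xi,\lambda v-\delta)\,dv=\Psi(\xi,\delta).$$
The first integral is odd in $\lambda$ and odd in $\delta$. Thus $\Phi$ and $\Psi$ are smooth, uniformly in $\lambda\le1$, and both are even in $\xi$ and in $\delta$. Equation (3) becomes
$$e_j=\frac{\lambda^2\int\Delta_\xi F\;\Phi(\xi,\delta_\xi)\,d\xi-\int\Delta_\xi e_{j-1}\,\Psi(\xi,\delta_\xi)\,d\xi}{\int\Psi(\xi,\delta_\xi)\,d\xi}.\tag{6}$$

If $\phi=O_\ell(b)$, then $\Delta_\xi\phi=O_\ell(b\mu)$ and $\Delta_\xi\phi+\Delta_{-\xi}\phi=O_\ell(b\mu^2)$. Since $\alpha\mu/h\le\theta$, we have $\delta_\xi=O_\ell(\theta)$ and $\delta_\xi+\delta_{-\xi}=O_\ell(\theta\mu)$. Consequently $\Phi(\xi,\delta_\xi)-\Phi(\xi,0)$ is $O_\ell(\theta)$, and its odd part in $\xi$ is $O_\ell(\theta\mu)$. Pairing $\xi$ with $-\xi$ gives
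$$\int\Delta_\xi\phi\;\Phi(\xi,\delta_\xi)\,d\xi=\int\Delta_\xi\phi\;\Phi(\xi,0)\,d\xi+O_\ell(\theta b\mu^2),$$
where the main term is $O_\ell(b\mu^2)$. The same holds for $\Psi$. The denominator in (6) is $\int\Psi(\xi,0)\,d\xi+O_\ell(\theta)$.

Inserting the induction hypothesis in (6) now gives the expansion in (5), with
$$m_j=\frac{\int\{1-\cos(h\xi_1/\ell)\}\big[\lambda^2\Phi(\xi,0)+m_{j-1}\{\Psi(\xi,0)-\lambda^2\Phi(\xi,0)\}\big]\,d\xi}{\int\Psi(\xi,0)\,d\xi}.$$
The two contributions cannot cancel, because differentiation and integration by parts yield
$$\Phi(\xi,0)=-2\int v^2k(v)\kappa'(|\xi|^2+\lambda^2v^2)\,dv,\qquad
\Psi(\xi,0)-\lambda^2\Phi(\xi,0)=-\int vk'(v)K(\xi,\lambda v)\,dv.$$
Both functions are nonnegative, bounded, supported in $|\xi|\le1$, and at least $c$ on $|\xi|\le1/2$. Therefore $m_j\asymp\mu^2(\lambda^2+m_{j-1})\asymp B_j(\ell)^2$. Taking $\theta$ small in (5) finishes the proof. ∎

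For the upper bound, we begin with infinitely differentiable functions.

**Lemma 2** *Assume T1 and $\tau_j\le h_j\to0$ for all $j$. Let $g_\theta(x)$ be defined for $\theta\in[0,1]$ and $x$ in a ball of fixed radius. Suppose $\partial_qg_\theta\ge c$ and each derivative in $(x,\theta)$ is bounded by a fixed constant. Then, on the concentric ball of half the radius, $e_j$ and each of its derivatives in $(x,\theta)$ are $O\{B_j(1)^2\}$.*

*Proof.* For $j=0$, use Taylor's theorem and the symmetry of $K$. For $j\ge1$, the induction hypothesis shows that $u=u_{j-1}$ has bounded derivatives and $\partial_qu\ge c/2$. Each step reduces the radius by $o(1)$.

For $|\xi|,|t|\le1$, define $y$ and $\Omega$ by
$$y'=x'+h\xi,\qquad u(y)-u(x)=ht,\qquad \Omega(\xi,t)=\frac{K\{(y-x)/h\}}{\partial_qu(y)}.$$
Changing variables with $t=\lambda v$ gives, for any function $e$,
$$T_uu=\tau\frac{\iint vk(v)\,\Omega\,d\xi\,dv}{\iint k(v)\,\Omega\,d\xi\,dv},\qquad
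T_ue=\frac{\iint\{e(y)-e(x)\}k(v)\,\Omega\,d\xi\,dv}{\iint k(v)\,\Omega\,d\xi\,dv}.\tag{7}$$

Hold $u$ fixed and regard $h$ and $\lambda$ as variables of either sign. By the implicit function theorem, $y-x$ is a smooth function of $(x,\theta,h\xi,ht)$ that vanishes when $(h\xi,ht)=0$. So $(y-x)/h$ and $\Omega$ have bounded derivatives, including at $h=0$, and the denominator in (7) is at least $c$.

Both $y$ and $\Omega$ are unchanged by $(\xi,v,h)\mapsto(-\xi,-v,-h)$ and by $(v,\lambda)\mapsto(-v,-\lambda)$. The first numerator in (7) is therefore odd in $h$ and odd in $\lambda$, so it is $O(h\lambda)$. The second is even in $h$ and vanishes at $h=0$, so for $e=e_{j-1}$ it is $O\{h^2B_{j-1}(1)^2\}$. The same reasoning applies to derivatives in $(x,\theta)$. By (3), the resulting bound is $C\{\tau^2+h^2B_{j-1}(1)^2\}\le CB_j(1)^2$. ∎

**Lemma 3** *Assume T1, T3, $h_0\ll\cdots\ll h_d$, and $\beta_{j-1}\ll\tau_j$ for $1\le j\le d$. Then $|e_j|\le C\beta_j$ near the origin, for all $g\in\mathcal G^s$ and $j\le d$.*

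*Proof.* Let $P_x$ be the Taylor polynomial of $g$ at $x$ with all terms of degree less than $s$. Let $e_j^x$ be the noise-free error when the regression function is $P_x$. Put
$$\rho_j=h_j^sB_j(h_j)^2,\qquad \bar\rho_j=\rho_0+\cdots+\rho_j.$$
The spatial bandwidths increase, so $B_i(h_i)\le B_j(h_i)$ for $i\le j$, and hence $\bar\rho_j\le C\beta_j$. Lemma 2 gives $|e_j^x|\le C\beta_j$. It remains to prove
$$|e_j(x)-e_j^x(x)|\le C\bar\rho_j.\tag{8}$$
For $j=0$ this follows from $|g(y)-P_x(y)|\le C|y-x|^s$. Assume it for $j-1$.

First, let $|y-x|\le h=h_j$, and rescale polynomials by $\tilde P(z)=\{P(y+hz)-P(y)\}/h$. This divides all errors and bandwidths by $h$, so it replaces $B_{j-1}(1)$ by $B_{j-1}(h)$. The coefficients of $\tilde P_y-\tilde P_x$ are $O(h^{s-1})$.

For a small constant $c_0$, apply Lemma 2 to steps $0,\dots,j-1$ and the family $\tilde P_x+\theta c_0h^{1-s}(\tilde P_y-\tilde P_x)$. Integrating the derivative in $\theta$ from $0$ to $h^{s-1}/c_0$ and undoing the scaling gives
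$$|e_{j-1}^y(y)-e_{j-1}^x(y)|\le Ch^sB_{j-1}(h)^2\le C\rho_j.$$
With $e=e_{j-1}^x$, it follows that $u_{j-1}=g+e+O(\bar\rho_j)$ on the ball of radius $h$ about $x$. Both $e_{j-1}$ and $e$ are $O(\beta_{j-1})=o(\tau)$, so (4) gives
$$e_j(x)=T_{g+e}\,g(x)+O(\bar\rho_j).$$

Next, compare $T_{g+e}\,g(x)$ with $T_{P_x+e}P_x(x)=e_j^x(x)$. Each equals $T_uu-T_ue$, with $u=g+e$ or $u=P_x+e$. Within distance $Ch$ of $x$, the derivatives of order $r\le2$ of these two pilots differ by $O(h^{s-r})$. The corresponding points $y$ in (7) therefore differ by $O(h^s)$. The bounded functions $\Omega$ and
$$\partial_t\Omega=\frac{\partial_qK}{(\partial_qu)^2}-\frac{hK\,\partial_q^2u}{(\partial_qu)^3}$$
each change by $O(h^{s-1})$.

Since $\int vk(v)\,dv=0$, the first numerator in (7) is $O(\lambda)$ and changes by $O(\lambda h^{s-1})$. Thus $T_uu$ changes by $O(\lambda^2h^s)$. Since $|\nabla e|\le CB_{j-1}(1)^2$, the term $T_ue$ changes by $O\{h^sB_{j-1}(1)^2\}$. Both changes are $O(\rho_j)$, which proves (8). ∎

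### 3.2 Variance

The weights depend on the same errors that they average. We control this dependence by Gaussian integration by parts, in an elementary form of the moment bounds for the Skorokhod integral (Nualart, 2006).

**Lemma 4** *Assume T1–T3. Suppose that, uniformly over a subclass of $\mathcal G^s$, $\sup|e_{j-1}|+\nu_{j-1}\ll\tau_j$ near the origin for $1\le j\le d$. Then, over that subclass,*
$$E\{\widehat g_d(0)-u_d(0)\}^2\le C\nu_d^2.$$
*For $g(x)=x_q$, we have $u_d=g$ and this expectation is at least $c\nu_d^2$.*

*Proof.* Write $v=\{u_{j-1}(y)-u_{j-1}(x)\}/\tau$ and $D=\int w_{u_{j-1}}(x,y)\,dy\asymp V$. Define
$$W_j(x,y)=\frac{w_{u_{j-1}}(x,y)}D,\qquad
S_j(x,y)=-\frac{K\{(y-x)/h\}\,k'(v)\,\{g(y)-u_j(x)\}}{\tau D},$$
with $k$ omitted from $W_0$ and with $S_0=0$. On $\Sigma_j(x)$ we have $|g(y)-u_j(x)|\le C\tau$. Both kernels are supported on this slab and bounded by $C/V$.

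When $g=x_q$, symmetry gives $u_j=g$. The kernels are then functions of $y-x$, and $b_j=\int S_j\asymp1$. For this case define
$$\Lambda_0=W_0,\qquad \Lambda_j=W_j+b_j\Lambda_{j-1}-S_j*\Lambda_{j-1}.\tag{9}$$
By induction, $\|\Lambda_j\|_1\le C$ and $\|\Lambda_j\|_\infty\le Cn\nu_j^2$.

*Step 1: the design.* Let $\mathcal X_j$ contain those of $0,X_1,\dots,X_n$ within distance $h_{j+1}+\cdots+h_d$ of the origin. For $x\in\mathcal X_j$, we need $\Sigma_j(x)$ to contain at most $CnV_j$ design points, and we need
$$\frac1n\sum_if(X_i)=\int f+O(n^{-\gamma}),\qquad
\frac1n\sum_iW_j(x,X_i)\{g(X_i)-u_j(x)\}=O(n^{-\gamma}\nu_j).\tag{10}$$
Here $f=W_j(x,\cdot)$. When $g=x_q$, we also include
$$S_j(\cdot-x),\qquad|\Lambda_j(\cdot-x)|,\qquad\frac{S_j(\cdot-x)\Lambda_{j-1}(X_l-\cdot)}{n\nu_j^2}\ \ (l\le n),\qquad\frac{\Lambda_j^2}{n\nu_j^2}.$$
Each of these functions, as well as $\mathbf 1_{\Sigma_j(x)}/V_j$ and $W_j(x,\cdot)\{g-u_j(x)\}/\tau_j$, has $L^1$ norm at most $C$ and sup norm at most $Cn\nu_j^2$. The last one has integral zero.

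For the random design, condition on the at most two design points that define the function. These points contribute $O(\nu_j^2)$. Bernstein's inequality bounds the remaining quadrature error by $\nu_j\log n$, except with probability $2e^{-c\log^2n}$. There are $O(n^2)$ functions, so the required bounds fail with probability smaller than any power of $n$.

For the planar grid, $n^{-1/2}\ll\nu_j$ and $n^{-1/2}\ll\tau_j$ for every $j$. Enlarging the slab by one grid cell gives the count. The identity
$$\nabla u_j(x)=D^{-1}\int\nabla_xw_{u_{j-1}}(x,y)\{g(y)-u_j(x)\}\,dy$$
shows inductively that $|\nabla u_j|\le C$. So $W_j$ and $S_j$ have gradients $O(1/(V_j\tau_j))$.

The quadrature error of a Lipschitz function is at most $Cn^{-1/2}\int\sup_{|z|\le2n^{-1/2}}|\nabla f(y+z)|\,dy$. By (9), this is $O(n^{-1/2}/\min_i\tau_i)$ for the listed functions. It is $O(n^{-1/2})$ for the second sum in (10). Thus (10) holds on the grid too.

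We now fix a design with these properties.

*Step 2: a moment bound.* At step $j$, put $\nu=\nu_j$. Let $F$ be a smooth function of $\epsilon_1,\dots,\epsilon_n$ whose derivatives have polynomial growth. Write $F=\mathcal O(a)$ if
$$\|\partial_{i_1}\cdots\partial_{i_m}F\|_{L^p}\le C_{m,p}\,a\nu^m$$
for all $m\ge0$, $p<\infty$ and indices $i_1,\dots,i_m$. A bound from step $j-1$ remains valid at step $j$. By the product rule and Hölder's inequality, $\mathcal O(a)\mathcal O(a')=\mathcal O(aa')$. If $\psi$ and all its derivatives are bounded, then $\psi(\mathcal O(1))=\mathcal O(1)$.

If the constants $c_i$ satisfy $|c_i|\le C\nu^2$ and $\sum_i|c_i|\le C$, and $F_i=\mathcal O(a)$ uniformly, then
$$\sum_ic_i\epsilon_iF_i=\mathcal O(a\nu).\tag{11}$$
To see this, expand an even moment of order $p$ and apply $E[\epsilon_iG]=\sigma^2E[\partial_iG]$ repeatedly. Each factor $\epsilon_i$ is either paired with another such factor having the same index, or differentiates the product of the $F$'s. After summation, a pair contributes $\sum_ic_i^2\le C\nu^2$, and an unpaired factor contributes $\nu\sum_i|c_i|\le C\nu$. The moment is therefore at most $C(a\nu)^p$.

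An $m$th derivative of the sum is a sum of the same form with $a\nu^m$ in place of $a$, plus $m$ terms of size $C\nu^2\cdot a\nu^{m-1}$. This proves (11).

*Step 3: linearization.* Fix a smooth compactly supported $\chi$ with $\chi(t)=1/t$ on $[\frac12,2]$. For $x\in\mathcal X_j$, define recursively $Z_j(x)=N\chi(M)$, where
$$M=\frac1{nD}\sum_iK_i\,k(v_i+z_i),\qquad N=\frac1{nD}\sum_iK_i\,k(v_i+z_i)\{Y_i-u_j(x)\}.$$
The sums run over $|X_i-x|\le h$. Here $K_i=K\{(X_i-x)/h\}$, $v_i$ is the value of $v$ at $y=X_i$, and $z_i=\{Z_{j-1}(X_i)-Z_{j-1}(x)\}/\tau$. For $j=0$, omit $k$. If every $M$ lies in $[\frac12,2]$, then $Z_j=\widehat g_j-u_j$ on $\mathcal X_j$ for all $j$.

We claim that $Z_j(x)=\mathcal O(\nu_j)$ and
$$Z_j(x)=\frac1n\sum_iW_j(x,X_i)\epsilon_i+\frac1n\sum_iS_j(x,X_i)\{Z_{j-1}(x)-Z_{j-1}(X_i)\}+\mathcal O(n^{-\gamma}\nu_j).\tag{12}$$
For $j=0$, this follows from (10) and (11). For $j\ge1$, induction gives $z_i=\mathcal O(\eta)$, where $\eta=\nu_{j-1}/\tau\ll1$.

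Outside the slab, $|v_i|>1$ and all derivatives of $k$ vanish at $v_i$. Taylor's theorem gives $k(v_i+z_i)=\mathcal O(\eta^m)$ for every $m$, so these points contribute $\mathcal O(n^{-1})$ to $M$ and $N$. Inside the slab,
$$k(v_i+z_i)=k(v_i)+k'(v_i)z_i+\mathcal O(\eta^2).$$
Hence $M$ and $\chi(M)$ are $1+\mathcal O(n^{-\gamma})$.

In $N$, split $Y_i-u_j(x)$ into $\epsilon_i$ and $g(X_i)-u_j(x)$. By (11) with $c_i=\mathbf 1_{\Sigma_j(x)}(X_i)/(nD)$, the first part is the first sum in (12) plus $\mathcal O(\eta\nu_j)$. In the second part, the constant Taylor term is bounded by (10), the linear term is the second sum in (12), and the remainder is $\mathcal O(\tau\eta^2)=\mathcal O(\eta\nu_j)$. Both sums in (12) are $\mathcal O(\nu_j)$, which proves the claim.

By Markov's inequality, the probability that some $M$ lies outside $[\frac12,2]$ is smaller than any power of $n$. We always have $|\widehat g_d|\le\max_i|Y_i|$. By Cauchy–Schwarz, this event and the exceptional designs contribute $o(\nu_d^2)$ to the second moments. The upper bound follows.

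*Step 4: the linear function.* Let $g=x_q$. We show by induction that, uniformly on $\mathcal X_j$,
$$Z_j(x)=\frac1n\sum_l\Lambda_j(X_l-x)\epsilon_l+o(\nu_j)\quad\text{in }L^2.$$
Insert the statement for $j-1$ into (12), and let $r_l$ be the difference between the coefficient of $\epsilon_l/n$ and $\Lambda_j(X_l-x)$. By (9) and (10), $\max_l|r_l|=o(n\nu_j^2)$ and $\sum_l|r_l|\le Cn$. Thus $n^{-2}\sum_lr_l^2=o(\nu_j^2)$, as required. Another use of (10) gives
$$EZ_d(0)^2=\sigma^2\|\Lambda_d\|_2^2/n+o(\nu_d^2).$$

The kernels $W_j$ and $S_j$ are supported in $\{|y'|\le h_j,\ |y_q|\le\tau_j\}$. Take Fourier transforms in (9) at frequencies $|\omega'|\le c_0/h_j$, $|\omega_q|\le c_0/\tau_j$. There, the transforms of $W_j$ and $S_j$ are $1+O(c_0)$ and $b_j+O(c_0)$, and that of $\Lambda_{j-1}$ is bounded. For small $c_0$, the transform of $\Lambda_j$ has modulus at least $1/2$. Plancherel's theorem gives $\|\Lambda_j\|_2^2\ge c/V_j$.

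Later steps cannot remove this noise, since (9) and Young's inequality give
$$b_j\|\Lambda_{j-1}\|_2\le\|\Lambda_j\|_2+\|W_j\|_2+\|S_j\|_2\|\Lambda_{j-1}\|_1\le C\|\Lambda_j\|_2.$$
Therefore $\|\Lambda_d\|_2^2\ge c/\min_jV_j=cn\nu_d^2$. ∎

### 3.3 Optimal bandwidths

*Proof of Theorem 1.* (a) We first show by induction that
$$R_j\ge c(\beta_j+\nu_j).\tag{13}$$
If this holds before step $j$, then T4 gives $\beta_{i-1}+\nu_{i-1}\ll\tau_i$ for $1\le i\le j$. So Lemma 4, with $j$ in place of $d$, applies to $x_q$ and to all the functions in Lemma 1. These give $R_j\ge c\nu_j$ and $R_j\ge c\beta_j-C\nu_j$ respectively, which together prove (13).

In this part, let $H=(\min_jV_j)^{1/q}$. Set $a_0=1$, and write $h_j=H^{a_j}$ for $j\ge1$. For every $j$,
$$0<a_j\le1,\qquad h_j\ge H^{a_j},\qquad\lambda_j\ge H^{q(1-a_j)}.$$
Put $\bar a_i=\max_{i\le r\le d}a_r$, with $\bar a_i=0$ for $i>d$. Fix $i\le d$. In the definition of $B_d$, choose an index at which $\bar a_i$ is attained. This gives
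$$B_d(\ell)\ge H^{q(1-\bar a_i)}\prod_{r\ge i}\min(1,H^{\bar a_r}/\ell).$$
Taking $\ell=H^{\bar a_{i+\lfloor s/2\rfloor}}$ yields
$$\beta_d\ge H^{2q(1-\bar a_i)+2\sum_{m\ge0}\pi_m\bar a_{i+m}}.$$
Define $t$ by $\beta_d=H^{2(q-t)}$. As $H<1$, the last inequality says
$$(q-1)\bar a_i\le t+\sum_{m\ge1}\pi_m\bar a_{i+m}.$$
Downward induction and (1) give $\bar a_i\le tA_{d-i}$. Since $\bar a_0=1$, we have $t\ge1/A_d$, and so $\beta_d\ge H^{s_d}$. By (13),
$$R_d\ge c\{H^{s_d}+(nH^q)^{-1/2}\}\ge c\,n^{-s_d/(2s_d+q)}.$$

(b) Subtracting consecutive equations in (1) shows that $A_j$ is strictly increasing for $j\ge0$. Now take $H$ as in (2) and put $a_j=A_{d-j}/A_d$, so that $1=a_0>\cdots>a_d>0$. Then $h_0\ll\cdots\ll h_d$, $V_j=H^q$, and T3 holds. By (1), $\tau_j=H^{t_j}$ with
$$t_j=q-(q-1)a_j=\frac{s_d}2-\sum_{r>j}\pi_{r-j}a_r.$$
In particular, $\nu_j=H^{s_d}=\tau_d^2\le\tau_j^2$.

Using $\min(1,z)\le z^{\pi_m}$ and $2\sum_m\pi_m=s$ in the definition of $\beta_j$ gives
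$$\beta_j\le\max_{i\le j}\tau_i^2\prod_{r=i+1}^jh_r^{2\pi_{r-i}}=\max_{i\le j}H^{s_d-2\sum_{r>j}\pi_{r-i}a_r}\le\tau_j^2,$$
because $\pi_m$ is nonincreasing. For the same reason, $t_j-t_{j-1}\le a_j<1\le t_{j-1}$, so $\tau_{j-1}^2\ll\tau_j$.

Lemmas 3 and 4 therefore apply at every step, and $R_j\le C(\beta_j+\nu_j)\le C\tau_j^2$. This verifies T4 and gives $R_d\le CH^{s_d}$.

(c) We have $A_0=1/(q-1)$, so $s_0=2$, and $s_j$ increases with $A_j$. By (1), a finite limit $A$ must satisfy $(q-s/2)A=1$. If $s\ge2q$ this is impossible, so $s_j\to2q$. If $s<2q$, induction gives $A_j<1/(q-s/2)$, so $s_j\to s$.

Finally, if $s\ge2d+2$, then $\pi_1=\cdots=\pi_d=1$. Hence $A_j=qA_{j-1}/(q-1)$ for $1\le j\le d$, which gives $s_d=2q/q_d$. ∎

## 4 Two-dimensional images

Table 1 evaluates Theorem 1 for $q=2$. The exponent given by Thompson and Braun in this dimension is $1/4$. The first row corresponds to their assumption of three derivatives, under which one re-smooth already beats the isotropic exponent $1/3$.

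**Table 1.** The exponent $r$ in the best rate $R_d\asymp n^{-r}$ under T1–T4, for $q=2$.

| Smoothness | $d=0$ | $d=1$ | $d=2$ | $d=3$ | Limit | Minimax |
|---|---|---|---|---|---|---|
| $s=3$ | 1/3 | 4/11 | 10/27 | 22/59 | 3/8 | 3/8 |
| $s=4$ | 1/3 | 3/8 | 5/13 | 7/18 | 2/5 | 2/5 |
| $s=8$ | 1/3 | 3/8 | 7/18 | 15/38 | 2/5 | 4/9 |

The gradient condition does not change the minimax exponent. The usual two-point argument, which compares $x_q$ with $x_q$ plus a small bump, stays inside $\mathcal G^s$.

For $s\ge4$ and $d=1$, the bandwidths in (2) are $h_0=n^{-1/8}$, $h_1=n^{-1/16}$ and $\tau_1=n^{-3/16}$. The pilot is oversmoothed, with bias of order $n^{-1/4}$ and noise of order $n^{-3/8}$. The re-smooth keeps the noise at this order and reduces the bias to order $\tau_1^2+h_0^2h_1^2\asymp n^{-3/8}$.

## 5 Discussion and conclusions

Equation (3) explains both the gain and its limit. A re-smooth subtracts from the pilot's error its average over a thin slab along a contour. This removes slowly varying bias, but it leaves the pilot's fine-scale noise and adds a bias of order $\tau_j^2$. Under T1–T4, the exponent therefore stays below the one-dimensional value $2/5$ for every fixed $d$. In the limit of many steps, the smoothness at which the filter saturates rises from $2$ to $2q$. The gain needs contours of positive dimension, so it does not conflict with the one-dimensional simulations of Thompson and Braun, where re-smoothing a smooth curve increased the error.

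Our results are pointwise, and do not cover points on a jump or points where the gradient vanishes. The lower bound does not cover bandwidths that violate T3 or T4, or data-driven bandwidths, and T1 excludes the uniform kernel. The constants depend on $d$, and the bandwidths in (2) depend on $s$.

The theorem does bear on bandwidth selection. For $d\ge1$, the pilot in (2) is oversmoothed by a power of $n$. By (13), a pilot with the usual bandwidth $n^{-1/(q+4)}$ prevents any later step satisfying T3 and T4 from improving the isotropic rate. This suggests that a selector should tune the pilot and the re-smooths together.
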